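\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Xmp}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\S{{\Sigma}}
\def\g{{\mathfrak g}}
\def\hg{{\hat{\mathfrak g}}}
\def\one{{\mathbf 1}}
\def\Pf{\noindent{\it Proof.$\;\;$}}
\def\qed{\hfill$\diamond$\medskip}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}

\title{\bf Equations for hidden Markov filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a finite-valued random process is observed through noise, an exact
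filter has to keep track of the conditional law of the future. We
determine the varieties that these laws can fill. For a stationary
process, a filter with $d$ parameters forces Hankel rank at most $2^d$,
and this is sharp. If, moreover, the process is mixing and some update
operator is invertible, the variety is a Segre power of a Grassmannian,
a quadric, a spinor variety, a symplectic Grassmannian, or one of three
exceptional varieties of types $F_4$, $E_6$ and $E_7$. Every variety on
the list occurs for a binary hidden Markov process. With an invertible
transition matrix, exactly the powers of Grassmannians, even-dimensional
quadrics and spinor varieties occur.
\end{abstract}

\section{Introduction}
\label{sec.intro}

Sch\"onhuth's lifting theorem \cite[Thm.~4.2]{Schoenhuth09} passes from
strings of length $n$ to strings of length $n+1$ in any class of random
processes with two properties. The class must be closed under
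conditioning, and it must have finite {\em string length complexity},
which means that its members are determined by strings of one fixed
length. The classes to which the theorem is applied there consist of
{\em finite-dimensional} processes, those with a Hankel matrix of finite
rank. This suggests two questions. Do the two properties force finite
dimension? And what do the smallest classes with these properties look
like?

For conditioning on exactly observed letters, P\'olya's urn answers the
first question in the negative. We will see that the situation becomes
rigid once letters are observed through noise. The smallest class that
contains a process $p$ is then the set of all its conditional laws, that
is, the state space of its optimal filter. We call the Zariski closure
of this set the {\em filter variety} of $p$. For a hidden Markov process
(HMP), its equations are the conservation laws of the forward algorithm,
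and its dimension tells how far that algorithm can be compressed.

Linear compression is governed by the Hankel matrix and is well
understood \cite{Heller65,Ito92,Boyle09}. The algebraic work on HMPs
\cite{Schoenhuth09,Schoenhuth11,Critch13} studies equations that hold as
the parameters vary, whereas here the process is fixed and the
observations vary. The closest earlier work is in nonlinear filtering.
Brockett and Clark \cite{Brockett80} used the Lie algebra of the
filtering equation to study finite Markov chains in continuous time, and
the group in sec.~\ref{sec.finite} is a discrete-time version of their
idea. In discrete time, filters with finitely many parameters have been
tied to exponential families \cite{Sawitzki81,Ferrante90} and to
nonlinear realization theory \cite{Levine86}. We know of no earlier
bound on the Hankel rank in terms of the size of a filter, and of no
classification of filter varieties. The lists of representations that
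we will meet are classical. They are those of the quadratic modules
\cite{Premet83} and of the representations attached to families of
abelian varieties \cite{Satake65,Deligne79,Serre79}. What is new is that
they govern filtering.

In sec.~\ref{sec.slc} we will show that a stationary process has a
filter with finitely many parameters if and only if it is
finite-dimensional, with a sharp bound. This settles the first question
for noisy conditioning. In sec.~\ref{sec.finite} we will prove the main
result, which confines the filter varieties of mixing processes with an
invertible update operator to the Segre powers of the varieties in
table~\ref{tab.list}. Without invertibility, the same list describes the
conditional laws that remain possible when the most recent observations
are fixed. In sec.~\ref{sec.hmm} we will realize the whole list by
binary HMPs, find the part of it that belongs to invertible transition
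matrices, and draw consequences for invariants and for the size of
filters.

\section{Preliminaries: String Functions and Filters}
\label{sec.prelim}

We use the notation of \cite{Schoenhuth09}. Thus $\S$ is a finite
alphabet, $\S^*$ is the set of strings over $\S$, and $\Box$ is the empty
string. Varieties are complex. Standard facts on algebraic groups and
their representations can be found in \cite{Borel91,Fulton91}.

\subsection{Processes and Their Dimension}

An {\em unconstrained process} is a function $p:\S^*\to\R_{\ge0}$ with
\begin{equation}
\label{eq.consistent}
\sum_{a\in\S}p(va)=p(v)\qquad(v\in\S^*).
\end{equation}
It is a {\em process} if also $p(\Box)=1$. In that case $p(a_1...a_n)$ is
the probability that a random sequence $X_1,X_2,...$ begins with
$a_1...a_n$. For any string function $f$ put $f^w(v):=f(wv)$.

\begin{Def}
Let $V_p:=\spann_\C\{p^w\,|\,w\in\S^*\}$ be the column space of the
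Hankel matrix of $p$. The {\em dimension} of $p$ is $\dim p:=\dim V_p$.
\end{Def}

All members of $V_p$ satisfy (\ref{eq.consistent}). Hence restriction to
$\S^m$ is injective on any given finite-dimensional subspace of $V_p$
once $m$ is large. On $V_p$ we have the operators and the linear form
\[
T_af:=f^a,\qquad T_{a_1...a_n}:=T_{a_n}\cdots T_{a_1},\qquad
T:=\sum_{a\in\S}T_a,\qquad y(f):=f(\Box).
\]
They satisfy $yT_wf=f(w)$ and $yT=y$. The process is {\em stationary} if
$Tp=p$. It is {\em mixing} if it is stationary and
$\sum_{u\in\S^k}p(wuv)\to p(w)p(v)$ for all $v,w$ as $k\to\infty$. If
$\dim p<\infty$, the last condition reads
\begin{equation}
\label{eq.mixing}
T^k\longrightarrow\Pi,\qquad\text{where }\Pi f:=y(f)\,p.
\end{equation}

\begin{Xmp}
\label{x.hmm}
An HMP with transition matrix $A$ and initial distribution $\pi$ is given
by
\begin{equation}
\label{eq.hmm}
p(a_1...a_n)=\one^TB_{a_n}\cdots B_{a_1}\pi,
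\end{equation}
where $B_a=A^TO_a$ and the diagonal matrix $O_a$ lists the probabilities
of emitting $a$. If $A$ is irreducible and aperiodic and $A^T\pi=\pi$,
then $p$ is mixing. More generally, (\ref{eq.hmm}) is an HMP whenever the
$B_a$ are nonnegative and their sum is column-stochastic. One then takes
as hidden states the pairs formed by a letter and a row index.
\end{Xmp}

\subsection{Conditioning on Noisy Observations}

Suppose that $X_1,...,X_n$ are sent through a memoryless channel. Let
$\lambda^t_a$ be the likelihood of the $t$-th observation given $X_t=a$.
We call $\Lambda=(\lambda^1,...,\lambda^n)$ an {\em evidence string} of
length $|\Lambda|=n$ and put
\[
T_\lambda:=\sum_{a\in\S}\lambda_aT_a,\qquad
T_\Lambda:=T_{\lambda^n}\cdots T_{\lambda^1},\qquad
p^\Lambda:=T_\Lambda p.
\]
By Bayes' rule, the {\em prediction} $p^\Lambda/p^\Lambda(\Box)$ is the
conditional law of $X_{n+1},X_{n+2},...$ given the observations. We admit
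all positive vectors $\lambda^t$. Up to irrelevant scalar factors, they
all arise from one channel, namely additive Gaussian noise with affinely
independent signal points. For binary $\S$ this is ordinary scalar
Gaussian noise. In algebraic arguments we also allow complex
$\lambda^t$. Concatenation of evidence strings gives
$T_{M\Lambda}=T_\Lambda T_M$.

\begin{Def}
A {\em filter with $d$ parameters} for $p$ is a sequence of continuous
maps $\Phi_n:(\R_{>0}^\S)^n\to\R^d$ such that the prediction is
determined by $n$ and $\Phi_n(\Lambda)$. The {\em filter dimension}
$\delta(p)$ is the supremum, over all $n,m$ and all points, of the rank
of the Jacobian of
\[
\phi_{n,m}:(\R_{>0}^\S)^n\longrightarrow\R^{\S^m},\qquad
\Lambda\mapsto\bigl(p^\Lambda(v)/p^\Lambda(\Box)\bigr)_{v\in\S^m}.
\]
\end{Def}

We do not require a filter to be recursive, so our lower bounds apply to
recursive filters in particular.

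\begin{Lem}
\label{l.parameters}
Every filter for $p$ has at least $\delta(p)$ parameters.
\end{Lem}

\Pf If $\phi_{n,m}$ has rank $\rho$ at some point, it is injective on a
small $\rho$-dimensional disc through that point. Then $\Phi_n$ is
injective on this disc too, and invariance of domain gives $d\ge\rho$.\qed

\begin{Def}
Let $p$ be stationary and finite-dimensional. Its {\em filter variety}
$Y_p\subset\PP(V_p)$ is the Zariski closure of the set of all
$[p^\Lambda]$ with $\Lambda$ positive.
\end{Def}

\begin{Lem}
\label{l.variety}
The variety $Y_p$ is irreducible, spans $\PP(V_p)$ and has dimension
$\delta(p)$.
\end{Lem}

\Pf For $n\ge1$ the Zariski closure of $\{p^\Lambda\,|\,|\Lambda|=n\}$ is
an irreducible cone. It is the same for positive and for complex
$\Lambda$, so it contains $p^w$ for $w\in\S^n$. Since $Tp=p$, prefixing
$\Lambda$ with $(1,...,1)$ does not change $p^\Lambda$. The cones
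therefore increase with $n$, and being irreducible they eventually equal
the cone over $Y_p$. For large $n$ and $m$, the map $\phi_{n,m}$
parameterizes a Zariski dense part of $Y_p$ in the chart $y=1$. Its
maximal rank is thus $\dim Y_p$, and smaller $n,m$ give no larger
rank.\qed

\begin{Xmp}
\label{x.interleave}
Let $q$ be stationary and finite-dimensional. The {\em interleaving}
$p=q^{[s]}$ is the process whose $s$ subsequences
$X_i,X_{i+s},X_{i+2s},...$ are independent copies of $q$. The rule
\[
(f_1\otimes\cdots\otimes f_s)(a_1...a_n):=\prod_{i=1}^sf_i(a_ia_{i+s}...)
\]
embeds $V_q^{\otimes s}$ into the string functions, as one sees on
strings of length $sm$ with $m$ large. We have $p=q^{\otimes s}$ and
\[
(f_1\otimes\cdots\otimes f_s)^a=f_2\otimes\cdots\otimes f_s\otimes f_1^a.
\]
If $s$ divides $|\Lambda|$, then
$p^\Lambda=q^{\Lambda_1}\otimes\cdots\otimes q^{\Lambda_s}$ for the $s$
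subsequences $\Lambda_i$ of $\Lambda$. Hence $V_p=V_q^{\otimes s}$, and
$Y_p$ is the {\em Segre power}
\[
Y_q^s:=\{[f_1\otimes\cdots\otimes f_s]\;|\;[f_1],...,[f_s]\in Y_q\}.
\]
In particular $\dim p=(\dim q)^s$ and $\delta(p)=s\,\delta(q)$. The
process $p$ is stationary, and it is mixing if $q$ is.
\end{Xmp}

\section{String Length Complexity}
\label{sec.slc}

A class of unconstrained processes has {\em string length complexity} at
most $m$ if no two of its members agree on $\S^m$ \cite{Schoenhuth09}.
Together with closure under $f\mapsto f^a$, this does not bound the
dimension.

\begin{Xmp}
Consider the P\'olya urns
\[
p(v)=c\int_0^1t^{\alpha-1+|v|_1}(1-t)^{\beta-1+|v|_0}\,dt,
\qquad c,\alpha,\beta>0,
\]
where $|v|_a$ counts the letter $a\in\{0,1\}$ in $v$. Conditioning raises
$\alpha$ or $\beta$ by one. The values on $\S^2$ give the moments of
order at most two, which determine $c,\alpha,\beta$. Yet all matrices
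$[p(1^{i+j})]_{0\le i,j\le n}$ are positive definite, so $\dim p=\infty$.
\end{Xmp}

Noisy conditioning excludes such examples.

\begin{Thm}
\label{t.bound}
For every process $p$ and every $n$,
\[
\dim\spann\{p^w\,|\,w\in\S^n\}\le2^{\delta(p)}.
\]
If $p$ is stationary, then $\dim p\le2^{\delta(p)}$. For every finite
value of $\delta(p)$, equality is attained by a binary mixing process.
\end{Thm}

\Pf Fix $n,m$, and let $\Lambda_0$ be a point at which $\phi_{n,m}$ has
its maximal rank $\rho\le\delta(p)$. Choose $\rho$ of the coordinates
$\lambda^t_a$ whose partial derivatives at $\Lambda_0$ are independent.
Let $D$ be the set of positive evidence strings that agree with
$\Lambda_0$ in all other coordinates. By the constant rank theorem,
$\phi_{n,m}(\Omega)\subset\phi_{n,m}(D)$ for some neighbourhood $\Omega$
of $\Lambda_0$.

On $D$, the vector $p^\Lambda|_{\S^m}$ is a polynomial of degree at most
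one in each of $\rho$ variables. So it lies in the span $U$ of its
$2^\rho$ coefficient vectors. It follows that $p^\Lambda|_{\S^m}\in U$
for all $\Lambda\in\Omega$, and hence, this being a polynomial condition,
for all $\Lambda$. Taking unit vectors for the $\lambda^t$ gives
$p^w|_{\S^m}\in U$ for all $w\in\S^n$. For large $m$ this is the first
claim.

If $p$ is stationary, then $p^w=\sum_ap^{aw}$. The spans in question thus
increase with $n$, and their union is $V_p$. For equality, interleave $s$
copies of a mixing two-state Markov chain of dimension two. This gives
$\dim p=2^s$ and $\delta(p)=s$. Independent coin tosses cover $s=0$.\qed

Freezing all but a transcendence degree's worth of variables is a device
known from polynomial identity testing \cite{Beecken13}.

\begin{Cor}
\label{c.converse}
For a stationary process $p$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\dim p<\infty$.
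\item[(ii)] $p$ lies in a class of unconstrained processes that has
finite string length complexity and is closed under
$f\mapsto\sum_a\lambda_af^a$ for all positive $\lambda$.
\item[(iii)] $p$ has a filter with finitely many parameters.
\end{enumerate}
\end{Cor}

\Pf Given (i), the nonnegative members of $V_p$ form a class as in (ii).
Given (ii) with complexity $m$, the maps
$\Phi_n(\Lambda):=p^\Lambda|_{\S^m}$ form a filter. Finally, (iii)
implies (i) by lemma~\ref{l.parameters} and theorem~\ref{t.bound}.\qed

No topological or algebraic structure is assumed of the class in (ii).

\section{Filter Varieties of Finite-Dimensional Processes}
\label{sec.finite}

We first describe the varieties that will occur.

\begin{Def}
Let $W$ be an irreducible representation of a complex simple Lie algebra,
with highest weight $\omega$, and let $\theta^\vee$ be the coroot of the
highest root $\theta$. Then $W$ has {\em level one} if
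$\omega(\theta^\vee)=1$. In that case the orbit $Z\subset\PP(W)$ of the
highest weight line, which is the unique closed orbit of the
corresponding connected group, is a {\em level one variety}.
\end{Def}

The coroot $\theta^\vee$ is a combination of all simple coroots with
positive integer coefficients. So the weights of level one are the
fundamental weights whose coefficient is one. By the tables of
\cite{Bourbaki68}, whose numbering we use, they are
\begin{gather*}
A_m,\,C_m:\ \text{all }\omega_k;\qquad B_m:\ \omega_1,\omega_m;\qquad
D_m:\ \omega_1,\omega_{m-1},\omega_m;\\
E_6:\ \omega_1,\omega_6;\qquad E_7:\ \omega_7;\qquad F_4:\ \omega_4;\qquad
G_2:\ \omega_1.
\end{gather*}
The pair $(C_m,\omega_1)$ gives a projective space, $(B_m,\omega_m)$
gives the same variety as $(D_{m+1},\omega_{m+1})$, and $(G_2,\omega_1)$
gives a five-dimensional quadric. After removing these and the
repetitions caused by isomorphisms of Dynkin diagrams, one is left with
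table~\ref{tab.list}. Projective spaces are the Grassmannians with $k=1$.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|c|c}
$Z$ & weight & $\dim Z$ & $\dim W$\\\hline
Grassmannian, $1\le k\le m/2$ & $A_{m-1},\omega_k$ & $k(m-k)$ & $\binom mk$\\
even quadric, $m\ge4$ & $D_m,\omega_1$ & $2m-2$ & $2m$\\
spinor variety, $m\ge5$ & $D_m,\omega_m$ & $\binom m2$ & $2^{m-1}$\\\hline
odd quadric, $m\ge3$ & $B_m,\omega_1$ & $2m-1$ & $2m+1$\\
symplectic Grassmannian, $2\le k\le m$ & $C_m,\omega_k$ &
 $k(2m-k)-\binom k2$ & $\binom{2m}k-\binom{2m}{k-2}$\\
Cayley plane & $E_6,\omega_1$ & $16$ & $27$\\
its general hyperplane section & $F_4,\omega_4$ & $15$ & $26$\\
Freudenthal variety & $E_7,\omega_7$ & $27$ & $56$
\end{tabular}
\caption{The level one varieties $Z\subset\PP(W)$.}
\label{tab.list}
\end{table}

Let $p$ be stationary and finite-dimensional, and let $r_n$ be the
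maximal rank of $T_M$ over all $M$ of length $n$. The $r_n$ are
nonincreasing, and they are positive because $Tp=p$. Let $r$ be their
eventual value.

\begin{Def}
The process $p$ is {\em nonsingular} if some $T_\lambda$ is invertible.
An evidence string $\Lambda$ of length $n$ is {\em regular} if $r_n=r$
and $\rk T_{M'}T_\Lambda T_M=r$ for some $M,M'$ of length $n$. For
regular $\Lambda$, let
\[
Y_{p,\Lambda}\subset\PP(\image T_\Lambda)
\]
be the Zariski closure of the set of all $[p^{M\Lambda}]$ with
$p^{M\Lambda}\ne0$, where $M$ has any length.
\end{Def}

Thus $Y_{p,\Lambda}$ describes the predictions that are possible when the
latest observations are $\Lambda$. By lemma~\ref{l.variety} it is
irreducible and spans $\PP(\image T_\Lambda)$. If $r_n=r$, then also
$r_{3n}=r$, so all $\Lambda$ of length $n$ outside a proper algebraic
subset are regular. If $p$ is nonsingular, the empty evidence string is
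regular, and for it $Y_{p,\Lambda}=Y_p$.

\begin{Thm}
\label{t.main}
Let $p$ be mixing and finite-dimensional, and let $\Lambda$ be regular.
Then $Y_{p,\Lambda}$ is a point or is projectively equivalent to a Segre
power $Z^s$ of a level one variety $Z$.
\end{Thm}

\Pf Put $n:=|\Lambda|$ and $W:=\image T_\Lambda$, so that $\dim W=r$. We
may assume $r\ge2$. For evidence strings $M$ of length greater than $n$
define
\[
g(M):=T_\Lambda T_M|_W\in\End(W).
\]
This operator is linear in each of the $|M|$ vectors that make up $M$,
and
\begin{equation}
\label{eq.product}
g(M)\,g(M')=g(M'\Lambda M).
\end{equation}

For $k>n$, let $U_k\subset(\C^\S)^k$ be the Zariski open set on which
$g(M)$ is invertible. It is not empty. Indeed, let $M$ be generic, and
let $M_1$ and $M_2$ be its prefix and its suffix of length $n$. By
regularity, the operators $T_M$, $T_{M_1}$, $T_{M_2}$,
$T_{M_1}T_\Lambda$ and $T_\Lambda T_{M_2}$ all have rank $r$. Hence
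$\ker T_M=\ker T_{M_1}$ meets $W$ trivially, and $T_\Lambda$ is injective
on $\image T_M=\image T_{M_2}$.

Let $G$ be the Zariski closure in $GL(W)$ of the set of invertible
$g(M)$. By (\ref{eq.product}) it is a closed subsemigroup of an algebraic
group, and therefore a subgroup. It contains the nonzero scalars. Since
$U_k$ is dense, the closure $\overline G$ of $G$ in $\End(W)$ contains
every $g(M)$. Write $G^0$ for the identity component of $G$ and $\g$ for
its Lie algebra. We need three lemmata. The first uses a limit of rank
one, as is customary for products of random matrices \cite{Benoist16}.

\begin{Lem}
\label{l.orbit}
The group $G^0$ acts irreducibly on $W$, and $Y_{p,\Lambda}$ is its
closed orbit in $\PP(W)$.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.orbit}}: Let $C\subset W$ be a
nonzero Zariski closed $G$-stable cone. It is also stable under
$\overline G$. Pick $f\in C$ and $w\in\S^*$ with $f(w)\ne0$. For every
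$M$, (\ref{eq.mixing}) gives
\[
f(w)\,p^{M\Lambda}=T_\Lambda T_M\Pi T_wf
=\lim_{k\to\infty}T_\Lambda T_MT^kT_wf\in C.
\]
So $C$ contains the cone over $Y_{p,\Lambda}$. In particular, every
closed $G$-orbit in $\PP(W)$ contains $Y_{p,\Lambda}$. A closed orbit
exists, and $Y_{p,\Lambda}$ is $G$-stable because
$g(M)p^{M'\Lambda}=p^{M'\Lambda M\Lambda}$. Hence $Y_{p,\Lambda}$ is a
closed $G$-orbit. Being irreducible, it is a single $G^0$-orbit.

Now let $W'\ne0$ be a $G^0$-stable subspace. Its finitely many
$G$-translates form a cone $C$ as above. The irreducible variety
$Y_{p,\Lambda}$ must lie in one of them. As it spans $\PP(W)$, we get
$W'=W$.\qed

By the structure theory of irreducible connected linear groups,
\begin{gather*}
W=W_1\otimes\cdots\otimes W_s,\qquad
\g=\C I\oplus\g_1\oplus\cdots\oplus\g_s,\\
Y_{p,\Lambda}=Z_1\times\cdots\times Z_s.
\end{gather*}
Here $s\ge1$, each $\g_i\subset\mathfrak{sl}(W_i)$ is simple and acts
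irreducibly on $W_i$, and $Z_i\subset\PP(W_i)$ is the closed orbit of the
corresponding connected group $G_i$. We regard $\End(W_i)$ as a
subalgebra of $\End(W)$ and put $\hg_i:=\C I\oplus\g_i$. The next two
lemmata exploit the linearity of Bayes' rule in the evidence, which puts
linear spaces inside $\overline G$.

\begin{Lem}
\label{l.linear}
Let $L\subset\End(W)$ be a linear subspace that contains $I$ and whose
invertible elements lie in $G$. Then there is an $i$ such that $\hg_i$
contains the algebra $\C[N]$ of polynomials in $N$ for every $N\in L$.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.linear}}: For small $t$ the curve
$I+tN$ lies in $G$. Its logarithmic derivative
\[
(I+tN)^{-1}N=N-tN^2+t^2N^3-\cdots
\]
lies in $\g$, so $\C[N]\subset\g$. Write $N=cI+\sum_iN_i$ with
$N_i\in\g_i$, and expand
$\End(W)=\bigotimes_i(\C I\oplus\mathfrak{sl}(W_i))$ into a direct sum.
For $i\ne j$, the component of $N^2$ in
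$\mathfrak{sl}(W_i)\otimes\mathfrak{sl}(W_j)$ is $2N_i\otimes N_j$. It
vanishes since $N^2\in\g$. So at most one $N_i$ is nonzero. Thus $L$ lies
in the union of the subspaces $\hg_i$, and hence in one of them. For that
$i$ we have $\C[N]\subset\g\cap\End(W_i)=\hg_i$.\qed

\begin{Lem}
\label{l.level}
If $\C[N]\subset\hg_i$ for some nonscalar $N$, then $W_i$ has level one.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.level}}: We first find a nonzero
$E\in\g_i$ with $E^2=0$. If $N$ is not diagonalizable, then $\C[N]$
contains a nonzero operator of square zero. It is traceless, so it lies
in $\g_i$. If $N$ is diagonalizable, then $\C[N]$ contains an idempotent
$P\ne0,I$. The map $E\mapsto PE-EP$ on $\g_i$ is diagonalizable with
eigenvalues in $\{0,\pm1\}$, and it is nonzero by Schur's lemma. An
eigenvector for $\pm1$ satisfies $E=PE(I-P)$ or $E=(I-P)EP$, so $E^2=0$.

The set $\{[E]\in\PP(\g_i)\,|\,E^2=0\}$ is therefore nonempty. It is
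closed and $G_i$-stable, so it contains the closed orbit of the adjoint
representation. Hence the highest root vector satisfies $e_\theta^2=0$ on
$W_i$. Let $\omega\ne0$ be the highest weight of $W_i$. Under the copy of
$\mathfrak{sl}_2$ that belongs to $\theta$, a highest weight vector
generates an irreducible module of dimension $\omega(\theta^\vee)+1$, on
which $e_\theta$ is a single Jordan block. It follows that
$\omega(\theta^\vee)=1$.\qed

\noindent{\bf Proof of theorem \ref{t.main} (cont.)}: For $M\in U_k$ and
$1\le j\le k$ put
\[
L(M,j):=\{g(M)^{-1}g(\tilde M)\;|\;\tilde M\text{ agrees with }M
\text{ outside position }j\}.
\]
This is a linear space as in lemma~\ref{l.linear}, so it lies in some
$\hg_i$. For fixed $i$ and $j$ that is a closed condition on $M$. Since
$U_k$ is irreducible, one index $i=i(j,k)$ serves for all $M\in U_k$.
Call $\g_i$ {\em active} if $\C I\ne L(M,j)\subset\hg_i$ for some $M$ and
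$j$. By lemmata~\ref{l.linear} and \ref{l.level}, $W_i$ has level one
whenever $\g_i$ is active.

We claim that any two active factors are conjugate under $G$. Let $M$ and
$j$ witness that $\g_i$ is active, and take $M',M''$ with $g(M')$ and
$g(M'')$ invertible. Put $j^*:=|M'|+n+j$. By (\ref{eq.product}),
\[
L(M'\Lambda M\Lambda M'',j^*)=g(M')^{-1}L(M,j)\,g(M').
\]
The lengths of $M'$ and $M''$ can be any integers above $n$. So $\g_i$ is
conjugate to $\g_{i(j^*,k^*)}$ whenever $j^*$ and $k^*-j^*$ are large
enough. One pair $(j^*,k^*)$ thus serves for any two active factors,
which proves the claim.

Let $H$ be the product of the scalars and of those $G_i$ for which $\g_i$
is conjugate to an active factor. This is a closed normal subgroup of
$G$, and its Lie algebra contains every $L(M,j)$. The partial derivatives
of $g$ in position $j$ lie in $g(M)L(M,j)$. Hence the map $U_k\to G/H$
induced by $g$ has differential zero, and so it has a constant value
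$\gamma_k$. By (\ref{eq.product}),
\[
\gamma_k\gamma_l=\gamma_{k+n+l}=\gamma_l\gamma_k.
\]
The $\gamma_k$ are dense in $G/H$, so $G/H$ is abelian. Each $G_i$ equals
its own commutator subgroup and therefore lies in $H$.

Consequently all $\g_i$ are conjugate under $G$ to one active factor. A
conjugation that takes $\g_i$ to $\g_j$ takes $\End(W_i)$ to $\End(W_j)$.
By the Skolem--Noether theorem it comes from a linear isomorphism
$W_i\to W_j$, and this maps $Z_i$ onto $Z_j$. So the $Z_i$ are copies of
one level one variety.\qed

\subsection{Nonsingular Processes}

For nonsingular processes, theorem~\ref{t.main} describes the whole
filter variety, and the exponent $s$ has a probabilistic meaning.

\begin{Thm}
\label{t.nonsingular}
Let $p$ be mixing and nonsingular with $2\le\dim p<\infty$. Then
$p=q^{[s]}$ for some $s\ge1$ and some mixing nonsingular process $q$
whose filter variety is a level one variety $Z\subset\PP(W_1)$. In
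particular,
\[
Y_p=Z^s,\qquad\dim p=(\dim W_1)^s,\qquad\delta(p)=s\dim Z.
\]
\end{Thm}

\Pf We use the preceding proof with $\Lambda$ empty, so that $W=V_p$ and
$g(M)=T_M$. Fix an invertible $R=T_\mu$. By lemma~\ref{l.linear} we may
assume that all $R^{-1}T_a$ lie in $\End(W_1)$. The invertible
$T_\lambda$ form a connected set, so they lie in $RG^0$, and $R$
generates $G/G^0$. As $G$ permutes the $\g_i$ transitively, $R$ permutes
them cyclically.

Number the factors so that $R^{-1}\End(W_i)R=\End(W_{i+1})$ for $i<s$.
These isomorphisms come from linear maps $W_i\to W_{i+1}$, which we use
to identify all $W_i$ with $W_1$. Conjugation by the cyclic shift
\[
\sigma(u_1\otimes\cdots\otimes u_s):=u_2\otimes\cdots\otimes u_s\otimes u_1
\]
induces the same $s-1$ isomorphisms. Hence $\sigma^{-1}R$ commutes with
$\End(W_i)$ for $i\ge2$, and so it lies in $\End(W_1)$. We obtain
operators $S_a$ on $W_1$ with
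\begin{equation}
\label{eq.shift}
T_a(u_1\otimes\cdots\otimes u_s)=u_2\otimes\cdots\otimes u_s\otimes S_au_1.
\end{equation}

Put $S:=\sum_aS_a$. The rank one operator
$\Pi=\lim_kT^{sk}=\lim_k(S^k)^{\otimes s}$ is a Kronecker product. So $p$
and $y$ are pure tensors. In view of (\ref{eq.shift}), the equations
$Tp=p$ and $yT=y$ now give
\[
p=x^{\otimes s},\qquad y=\eta^{\otimes s},\qquad Sx=x,\qquad\eta S=\eta
\]
for some $x\in W_1$ and $\eta\in W_1^*$. Since $\eta(x)^s=1$, we can
multiply $\eta$ by an $s$-th root of unity to get $\eta(x)=1$. With
$q(b_1...b_k):=\eta S_{b_k}\cdots S_{b_1}x$, (\ref{eq.shift}) yields
\[
p(a_1...a_n)=\prod_{i=1}^sq(a_ia_{i+s}...).
\]
Summing out all subsequences but the first shows that $q$ is the law of
$X_1,X_{1+s},...$. Thus $q$ is a mixing process and $p=q^{[s]}$.

The space $V_q$ is a quotient of the submodule of $W_1$ generated by $x$.
Since $(\dim q)^s=\dim p=(\dim W_1)^s$, it is isomorphic to $W_1$. So $q$
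is nonsingular, because $\sum_a\mu_aS_a$ is invertible. Finally,
$Y_q^s=Y_p=Z_1\times\cdots\times Z_s$ gives $Y_q=Z_1$.\qed

\begin{Xmp}
\label{x.singular}
Nonsingularity cannot be dropped here. Take seven states $0$, $i$, $ij$
and nine letters $c,a_i,b_j,d_{ij}$, where $i,j\in\{1,2\}$. At each step,
follow a uniformly chosen outgoing edge of
\[
0\xrightarrow{c}0,\qquad0\xrightarrow{a_i}i,\qquad
i\xrightarrow{b_j}ij,\qquad ij\xrightarrow{d_{ij}}0
\]
and emit its label. The stationary version $p$ is mixing. The seven
processes started in the states are multiples of $p^c$, $p^{a_i}$ and
$p^{a_ib_j}$, and they have disjoint supports in $\S^2$. So they form a
basis of $V_p$. In this basis $x'=T_\lambda x$ reads
\[
x'_0=\tfrac13\lambda_cx_0+\sum_{i,j}\lambda_{d_{ij}}x_{ij},\qquad
x'_i=\tfrac13\lambda_{a_i}x_0,\qquad x'_{ij}=\tfrac12\lambda_{b_j}x_i.
\]
Two steps show that $Y_p$ is the quadric $x_{11}x_{22}=x_{12}x_{21}$ in
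$\PP^6$. It has singular points, so it is not homogeneous.
\end{Xmp}

\section{Hidden Markov Models}
\label{sec.hmm}

We now show that the list cannot be shortened, and we find the part of it
that is compatible with an invertible transition matrix. The following
example shows how a nonlinear filter variety can arise.

\begin{Xmp}
Let $F$ be an $m\times m$ matrix all of whose minors are positive. Then
$\bigwedge^kF$ is a positive matrix indexed by the $k$-subsets of
$\{1,...,m\}$. Up to Perron--Frobenius normalization, it defines a Markov
chain of $k$ particles on $m$ sites. Let the chain emit $1$ if the first
site is occupied and $0$ otherwise. Then
\[
\lambda_0O_0+\lambda_1O_1
=\lambda_0\,{\textstyle\bigwedge^k}\diag(\lambda_1/\lambda_0,1,...,1).
\]
So the forward algorithm preserves the Pl\"ucker relations, and it can be
run on $m\times k$ matrices in place of vectors of length $\binom mk$.
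This is the familiar algebra of non-colliding particles \cite{Karlin59}.
Spinors play a similar role for the Ising model \cite{Kaufman49}.
\end{Xmp}

\begin{Thm}
\label{t.hmm}
\begin{enumerate}
\item[(a)] Every Segre power of a level one variety is the filter variety
of a mixing nonsingular HMP over $\S=\{0,1\}$.
\item[(b)] A mixing HMP with an invertible transition matrix is
nonsingular. Its filter variety is a point or a Segre power of a variety
from the first three rows of table~\ref{tab.list}.
\item[(c)] Every Segre power of a variety from the first three rows is
the filter variety of a mixing HMP over $\S=\{0,1\}$ with an invertible
transition matrix and deterministic emissions.
\end{enumerate}
\end{Thm}

The first three rows are singled out by the following known fact
\cite{Satake65,Deligne79,Serre79}, whose short proof we include.

\begin{Lem}
\label{l.idempotent}
Let $\g\subset\mathfrak{sl}(W)$ be simple, with $W$ of level one. Then
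$\C I\oplus\g$ contains an idempotent $P\ne0,I$ if and only if $\g$ has
type $A$ or $D$, or $W$ is of type $(B_m,\omega_m)$ or $(C_m,\omega_1)$.
In these cases one can take $P=cI+h$ with $c$ real and $h$ a fundamental
coweight.
\end{Lem}

\Pf Let $P=cI+h$ with $h\in\g$. Then $h\ne0$ is semisimple, and the roots
take values in $\{0,\pm1\}$ on it. After conjugation $h$ is dominant. So
it is a fundamental coweight $\omega_j^\vee$ with
$\theta(\omega_j^\vee)=1$. The eigenvalues of such an $h$ on $W$ differ
by integers. The extreme ones are $\omega(h)$ and $-\omega^*(h)$, where
$\omega^*$ is the highest weight of $W^*$. Hence some $cI+h$ is
idempotent if and only if $(\omega+\omega^*)(h)=1$.

This holds with $j=1$ in type $A$ and for the spin and half-spin
representations, and with $j=m$ for $(D_m,\omega_1)$. For every
admissible $j$, the value is $k$ for $(C_m,\omega_k)$, it is $2$ for
$(B_m,\omega_1)$ and for $E_6$, and it is $3$ for $E_7$. Types $F_4$ and
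$G_2$ have no admissible $j$.\qed

\noindent{\bf Proof of theorem \ref{t.hmm}}: For matrices $B_a$ as in
example~\ref{x.hmm}, let $\iota$ send a vector $x$ to the string function
$a_1...a_n\mapsto\one^TB_{a_n}\cdots B_{a_1}x$. Then $\iota\pi=p$ and
$\iota(B_ax)=(\iota x)^a$.

(b) Let $U$ be the smallest complex subspace that contains $\pi$ and is
stable under the $B_a$. Then $\iota(U)=V_p$. The matrix $A^T=\sum_aB_a$
maps $U$ onto itself, so $T$ is surjective and $p$ is nonsingular.
Moreover, $O_a=(A^T)^{-1}B_a$ preserves $U$ and induces $T^{-1}T_a$ on
$V_p$. So $T^{-1}T_a$ is diagonalizable. If all $T^{-1}T_a$ are scalar,
then $V_p=\C p$ and $Y_p$ is a point. Otherwise some polynomial in one of
them is an idempotent other than $0$ and $I$. By lemma~\ref{l.linear},
applied to the space of all $T^{-1}T_\lambda$, it lies in some $\hg_i$.
The claim follows from theorem~\ref{t.main} and
lemma~\ref{l.idempotent}.

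(a) and (c). It suffices to treat $s=1$. Indeed, interleaving preserves
mixing and nonsingularity. If $q$ is an HMP, so is $q^{[s]}$: the hidden
state $(i_1,...,i_s)$ emits as $i_1$ does, and it moves to
$(i_2,...,i_s,j)$ with probability $A_{i_1j}$. This transition matrix is
invertible if $A$ is.

Let $Z\subset\PP(W)$ be given by a row of the table. Let $\g$ now denote
the simple Lie algebra of that row, and $K\subset GL(W)$ its connected
group. We work with the split real forms of $\g$ and $W$ and with the
corresponding connected real Lie group $K_\R$. Every nonempty open subset
of $K_\R$ is Zariski dense in $K$. Let $u$ be a real highest weight
vector, and let $\xi$ be the linear form with $\xi(u)=1$ that vanishes on
the other weight spaces. Choose a real dominant $h_0$ in the Cartan
subalgebra on which the roots take distinct nonzero values. Then
\begin{equation}
\label{eq.proximal}
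g_t:=\exp\bigl(t(h_0-\omega(h_0)I)\bigr)\longrightarrow u\,\xi
\qquad(t\to\infty).
\end{equation}

{\em Choice of an operator $N$.} For (a) put $N_0:=e_\theta$. Since $W$
has level one, the eigenvalues of $\theta^\vee$ lie in $\{0,\pm1\}$, and
so $N_0^2=0$. For (c) let $N_0$ be the idempotent of
lemma~\ref{l.idempotent}. The $K$-orbit of the $\g$-component of $N_0$ is
irreducible and spans $\g$. Hence, for all $\gamma$ in a nonempty Zariski
open subset of $K$, the operator $N:=\gamma N_0\gamma^{-1}$ has a nonzero
component in every root space. We choose such a $\gamma$ in $K_\R$.

For (c) we also arrange that $0<\xi(Nu)<1$. This is possible because the
continuous function $\gamma\mapsto\xi(\gamma N_0\gamma^{-1}u)$ on the
connected group $K_\R$ equals $1$ at the identity and $0$ at a
representative of the longest Weyl group element. So it has values in
$(0,1)$ on a nonempty open set.

{\em Choice of a basis.} If a real vector and a real linear form pair to
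a positive number, there is a basis in which both have positive
coordinates. For (a) apply this to $u$ and $\xi$, and put
\[
B_0:=g_t,\qquad B_1:=g_t(I+\varepsilon N).
\]
For (c) apply it to $Nu$ and $\xi$ on $\image N$, and to $(I-N)u$ and
$\xi$ on $\ker N$. In the resulting basis $N$ is diagonal. Put
\[
B_0:=g_tN,\qquad B_1:=g_t(I-N).
\]
In both cases $u\,\xi$ is a positive matrix. By (\ref{eq.proximal}), the
$B_a$ are nonnegative and $B_0+B_1$ is positive once $t$ is large and
$\varepsilon>0$ is small. Divide the $B_a$ by the Perron root of
$B_0+B_1$ and rescale the basis vectors, so that $B_0+B_1$ becomes
column-stochastic. With its stationary vector $\pi$, (\ref{eq.hmm})
defines a mixing HMP $p$. In case (c) we have $B_a=A^TO_a$, where $A^T$
is a multiple of $g_t$, $O_0=N$ and $O_1=I-N$. So the transition matrix
is invertible and the emissions are deterministic.

{\em The filter variety.} In both cases the span of $B_0$ and $B_1$ is
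$g_t\spann\{I,N\}$, and its invertible elements form the set
$\C^*g_t\exp(\C N)$. The algebraic group that they generate lies in
$\C^*K$. Its Lie algebra contains $I$ and $N$ and is stable under
conjugation by $g_t$. This conjugation fixes $I$ and the Cartan
subalgebra, and it acts on the root spaces by distinct scalars other than
$1$. By the choice of $N$, the Lie algebra contains every root space.
Hence the group is $\C^*K$.

In particular $B_0$ and $B_1$ act irreducibly, so $\iota:W\to V_p$ is an
isomorphism. Thus $p$ is nonsingular, and the group $G$ of
sec.~\ref{sec.finite}, for $\Lambda$ empty, is $\C^*K$.
Lemma~\ref{l.orbit} gives $Y_p=Z$.\qed

For instance, there is a binary HMP of dimension $27$ whose predictions
are Zariski dense in the Cayley plane. By (b), no parameterization of it
has an invertible transition matrix.

\subsection{Degree of Invariants and Size of Filters}

\begin{Cor}
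\label{c.final}
Let $p$ be mixing, finite-dimensional and nonsingular.
\begin{enumerate}
\item[(a)] For all large $m$, the ideal of the polynomials that vanish on
every $(p^\Lambda(v))_{v\in\S^m}$ is generated by linear and quadratic
forms.
\item[(b)] The least number of parameters of a filter for $p$ is exactly
$\delta(p)$. It is attained by a recursive filter with a rational update
rule.
\item[(c)] Unless $p$ is an interleaving of two or more independent
copies of a process, $\dim p\le\exp(4\sqrt{\delta(p)})$. The square root
cannot be replaced by a smaller power.
\item[(d)] If $p$ is an HMP with an invertible transition matrix and
$\dim p$ is prime, then $Y_p=\PP(V_p)$. So every filter for $p$ needs at
least $\dim p-1$ parameters.
\end{enumerate}
\end{Cor}

\Pf We may assume $\dim p\ge2$ and use the group $G$ with $\Lambda$
empty.

(a) By a theorem of Kostant (see \cite{Ramanathan87}), the closed orbit
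in the projective space of an irreducible representation of a connected
semisimple group has an ideal generated by quadrics. This applies to
$Y_p$. For large $m$, restriction embeds $V_p$ linearly into $\C^{\S^m}$.

(b) Lemma~\ref{l.parameters} is the lower bound. For $\ell\in V_p^*$ we
have $\ell T_w\Pi=\ell(p^w)\,y$. As in lemma~\ref{l.orbit}, it follows
that $[y]$ lies in the closed orbit in $\PP(V_p^*)$. So its stabilizer in
$G^0$ is parabolic, and $Y_p\cap\{y\ne0\}$ is the open Bruhat cell. The
unipotent radical of the stabilizer acts simply transitively on this
cell. Let $\mathfrak u$ be its Lie algebra. All these objects are defined
over $\R$, so $E\mapsto[\exp(E)p]$ is an isomorphism over $\R$ from
$\mathfrak u$ onto the cell. Every prediction is a real point of the
cell. Its coordinates in $\mathfrak u_\R\cong\R^{\delta(p)}$ form a
filter, on which $T_\lambda$ acts rationally.

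(c) By theorem~\ref{t.nonsingular}, $Y_p$ is a variety of
table~\ref{tab.list}. For an ordinary or symplectic Grassmannian of
$k$-planes in $\C^l$, with $k\le l/2$, we have $\delta(p)\ge kl/4$ and
\[
\log\dim p\le\log\binom lk\le k\Bigl(1+\log\frac lk\Bigr)
\le2\sqrt{kl}\le4\sqrt{\delta(p)}.
\]
The other rows are immediate. Theorem~\ref{t.hmm} provides processes with
$\dim p=\binom{2k}k$ and $\delta(p)=k^2$. They are not interleavings,
because a Grassmannian is not a product.

(d) Here $s=1$, and $Y_p$ comes from the first three rows. In the second
and third rows $\dim W$ is composite. For $2\le k\le m/2$, the number
$\binom mk$ exceeds $m$ and divides $m!$, so it is composite too. Only
projective spaces remain.\qed

\section{Open Questions}
\label{sec.open}

\begin{enumerate}
\item The classification assumes mixing. Which filter varieties occur for
periodic ergodic processes?
\item For singular processes, theorem~\ref{t.main} describes the
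varieties $Y_{p,\Lambda}$ that sweep out $Y_p$, but not $Y_p$ itself (see
example~\ref{x.singular}). Which varieties $Y_p$ are possible?
\item If $|\S|\ge3$, the likelihood vectors of a particular channel may
lie on a proper subvariety of $\PP(\C^\S)$. How does the list depend on
that subvariety?
\end{enumerate}

\end{document}
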